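\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hmom}{\widehat{\mathfrak{m}}}
\DeclareMathOperator{\re}{Re}
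\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Estimation of Rare Events\\ for Wide Random Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully connected neural network of width $n$ with Gaussian weights is drawn once and is then fed a Gaussian input. We study the probability that finitely many of its outputs fall in a convex set, when this probability is far too small to be measured by counting samples. For any fixed depth and any non-constant activations of at most linear growth, including ReLU, we prove that all such probabilities above $\exp(-n^{1-\delta})$ can be computed with relative error $n^{-m}$ in polynomial time, for every fixed $\delta,m>0$. Quasi-polynomial time reaches $\exp(-n/\mathrm{polylog}\,n)$. The estimator uses only low-order moments of the output. These can be obtained from black-box samples or, for piecewise Lipschitz activations, deterministically from the weights. As an application, we obtain the same guarantee for networks drawn from a Bayesian posterior with a small power of $n$ observations. The proof rests on a general result that transfers the absence of zeros from the replicated averages of a random Laplace transform to its individual realizations.

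\medskip
\noindent{\bf Keywords:} Low probability estimation; Neural networks; Saddlepoint approximation; Conditionally Gaussian vectors; Zeros of random entire functions; Average-case algorithms.

\noindent{\bf AMS classification:} 60F10, 60E10, 68T07, 68Q87, 65C05
\end{abstract}

\section{Introduction}

The usual way to find out how often a neural network does something is to run it on random inputs and count. This fails when the probability is much smaller than the inverse of the number of trials, which is the regime that matters for catastrophic errors. \emph{Low probability estimation} \cite{WH25} asks for such probabilities up to a small \emph{relative} error, given the network and the law of the input. For arbitrary weights, even deciding whether the behaviour can occur is NP-hard \cite{Katz17}.

The traditional route to relative accuracy in the tails is the saddlepoint approximation \cite{Dan54}. It expresses a density through the cumulant generating function $\Lambda(\lambda)=\log\E[e^{\lambda\cdot Y}]$ at a point $\lambda$ which moves away from the origin as the event becomes rarer. If the Laplace transform of $Y$ has no complex zeros in a large ball, then $\Lambda$ can be replaced there by a Taylor polynomial, and a few moments determine the tails (see \cite{SS91,ER86}, and \cite{Bar16} for the same principle in approximate counting). For sums of independent variables the absence of zeros follows from factorization. No such factorization is available for a deep network with fixed weights, whose neurons are dependent, non-smooth functions of one input.

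Several methods have been proposed for neural networks. Multilevel splitting \cite{Webb19} relies on Markov chains whose mixing time is not controlled, and the importance sampler of \cite{Bai22} requires the solution of mixed integer programs. The extrapolation methods of \cite{WH25,Jones25} are evaluated empirically. The closest work is that of Wu, Lecomte, Winer, Robinson, Hilton and Christiano \cite{Wu26}, who take wide networks with random weights as the basic test case. For polynomial activations they prove that cumulant propagation estimates the expected output with any inverse polynomial \emph{additive} error, and they observe in experiments on ReLU networks that it also estimates small tail probabilities much better than sampling. Their theorems do not cover such probabilities. Moreover, an inverse polynomial additive error gives no relative accuracy for superpolynomially rare events.

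Much more is known when the inputs are fixed and the probability is taken over the weights. In that setting there are cumulant estimates \cite{Han24}, Edgeworth expansions of every order in total variation \cite{Cel26}, and large deviation principles \cite{MPT24,Vog24}. These results describe the ensemble of networks and do not determine the tails of a given one. To our knowledge, it has remained open whether superpolynomially small output probabilities of a deep random ReLU network can be estimated in polynomial time, even within a constant factor.

We answer this question positively, with relative error $n^{-m}$, for all convex events of probability at least $\exp(-n^{1-\delta})$.

\subsection{Structure of the paper}
Section \ref{sec:setup} defines the network, the estimator and two notions of regularity. Section \ref{sec:main} states two general results on zeros of Laplace transforms, Theorems \ref{th:transfer} and \ref{th:step}, followed by the relative error bound for neural networks, Theorem \ref{th:nn}. Section \ref{sec:alg} derives the algorithms and applies them to Bayesian posteriors. The three theorems of Section \ref{sec:main} are proved in Appendices \ref{app:transfer}, \ref{app:step} and \ref{app:nn}. Appendix \ref{app:lemmas} contains the proofs of two technical lemmas.

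\section{Technical setup}\label{sec:setup}

\subsection{Notations}
For $v,w\in\CC^d$ we write $v\cdot w=\sum_jv_jw_j$, without conjugation, and $|v|$ for the Hermitian norm. The operator norm is $\|\cdot\|$. Real symmetric $r\times r$ matrices are identified isometrically with $\R^d$, $d=r(r+1)/2$, so that $A\cdot A'=\tr(AA')$.

A function is holomorphic on a closed set if it is so on a neighbourhood of it. Let $g$ be holomorphic on $\{|w|\le\rho\}\subset\CC^d$, with homogeneous parts $g_j$. Restricting $g$ to complex lines gives three classical bounds. If $|g|\le U$, then $|g_j(w)|\le U(|w|/\rho)^j$ (Cauchy). If moreover $g_0=\dots=g_{k-1}=0$, then $|g(w)|\le U(|w|/\rho)^k$ (Schwarz). Finally (Borel--Carath\'eodory),
\begin{equation}\label{BC}
|g(w)-g(0)|\le 2\sup_{|v|\le 2|w|}\re\big(g(v)-g(0)\big)\qquad\text{for }|w|\le\rho/2.
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the depth, the number of outputs and the activations, and in Section \ref{sec:alg} also on the fixed accuracy parameters. Running times count operations on real numbers, including evaluations of elementary functions and of the activations.

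\subsection{Fully connected neural networks with a random input}
Fix $L\ge0$ and $q\ge1$. As in \cite{Wu26}, the input dimension and all the widths are equal to $n$, and there are no biases. For $x\in\R^n$ set $h^{(0)}(x)=x$ and
\begin{equation}\label{net}
z^{(\ell)}(x)=n^{-1/2}W^{(\ell)}h^{(\ell-1)}(x)\quad(1\le\ell\le L+1),\qquad
h^{(\ell)}(x)=\sigma_\ell\big(z^{(\ell)}(x)\big)\quad(1\le\ell\le L),
\end{equation}
where $\sigma_\ell$ acts on each coordinate. The output $f(x)\in\R^q$ consists of the first $q$ coordinates of $z^{(L+1)}(x)$.

\begin{ass}\label{ass:W}
The entries of $W^{(1)},\dots,W^{(L+1)}\in\R^{n\times n}$ are independent $\mathcal N(0,1)$ variables.
\end{ass}

\begin{ass}\label{ass:s}
Each $\sigma_\ell$ is Borel measurable, is not almost everywhere constant, and satisfies $|\sigma_\ell(t)|\le C(1+|t|)$.
\end{ass}

Other weight variances can be absorbed in the activations. Let $X\sim\mathcal N(0,I_n)$ be independent of the weights. We write $\PP_X,\E_X$ for integration over $X$ alone, and $\PP,\E$ for integration over all the randomness. The object to be estimated is the measure
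\[
\mu(B):=\PP_X\big(f(X)\in B\big),\qquad B\subseteq\R^q\text{ Borel},
\]
which is a function of the weights.

For $r\ge2$, define $r\times r$ matrices by $K^{(0)}=I_r$ and $K^{(\ell)}=\E[\sigma_\ell(G)\sigma_\ell(G)^\top]$, where $G\sim\mathcal N(0,K^{(\ell-1)})$. They have the form
\begin{equation}\label{Kform}
K^{(\ell)}=\gamma_\ell I_r+(v_\ell-\gamma_\ell)\ind\ind^\top,\qquad 0<\gamma_\ell\le v_\ell,
\end{equation}
with $\gamma_\ell,v_\ell$ independent of $r$. Indeed, by induction $G_i=\sqrt{v_{\ell-1}-\gamma_{\ell-1}}\,\xi_0+\sqrt{\gamma_{\ell-1}}\,\xi_i$ with independent standard Gaussians $\xi_i$. Hence $v_\ell=\E[\sigma_\ell(G_1)^2]$ and $\gamma_\ell=\E[\operatorname{Var}(\sigma_\ell(G_1)\mid\xi_0)]$, which is positive by Assumption \ref{ass:s}.

Exponential moments of $f(X)$ may be infinite after averaging over the weights. In the analysis we therefore discard some inputs, by means of
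\begin{equation}\label{Zdef}
\chi(x):=\prod_{\ell=0}^L\ind\big\{|h^{(\ell)}(x)|^2\le2v_\ell n\big\},\qquad
Z(\lambda):=\E_X\big[\chi(X)e^{\lambda\cdot f(X)}\big],\quad\lambda\in\CC^q.
\end{equation}
For given weights $f$ is bounded on $\{\chi=1\}$, so $Z$ is entire. The estimator does not use $\chi$.

\subsection{Saddlepoint expansion from finitely many moments}
The following is a variant of the truncated saddlepoint approximation of \cite{ER86}.

\begin{defin}\label{def:est}
Fix $\beta,T\ge1$, an integer $J\ge2$, and real numbers $\hmom_\alpha$, indexed by the multi-indices $\alpha\in\{0,1,\dots\}^q$ of total degree at most $J$, with $\hmom_0=1$. Let $\hL$ be the Taylor polynomial of degree $J$ at the origin of $\log\sum_\alpha\hmom_\alpha\lambda^\alpha/\alpha!$. For $y\in\mathcal Q_T:=[-T,T]^q$, let $\hat s_y$ be the lexicographically first minimizer of $\hL(s)-s\cdot y$ over $\{s\in\mathbb Z^q:|s|\le\beta T/2\}$, and set
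\begin{equation}\label{phat}
\hp(y):=\frac1{(2\pi)^q}\int_{[-\beta,\beta]^q}\exp\Big(\hL(\hat s_y+iu)-(\hat s_y+iu)\cdot y\Big)\,du .
\end{equation}
Outside $\mathcal Q_T$ set $\hp=0$. We call $\hmom$ \emph{$\eta$-accurate} if $|\hmom_\alpha-\E_X[f(X)^\alpha]|\le\eta$ for all these $\alpha$.
\end{defin}

The function $\hp$ is real, by the symmetry $u\mapsto-u$.

\subsection{Regular pairs and analytic kernels}
Let $n,d$ be positive integers and let $H\ge\max(2,d)$. Both properties below are preserved when $H$ increases.

\begin{defin}\label{def:reg}
Let $D$ be a random vector in $\R^d$ which is bounded on an event $E$. The pair $(D,E)$ is \emph{$H$-regular} if
\begin{enumerate}
\item[(R1)] $\PP(E^c)\le e^{-n/H}$;
\item[(R2)] $\E[\ind_Ee^{nt|D|}]\le He^{Hnt^2}$ for $0\le t\le1/H$;
\item[(R3)] $M(b):=\E[\ind_Ee^{nb\cdot D}]\ne0$ for all $b\in\CC^d$ with $|b|\le1/H$.
\end{enumerate}
\end{defin}

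\begin{defin}\label{def:ker}
Let $\mathcal D\subseteq\R^d$ be a Borel set containing $\{|D|\le1/H\}$. A probability kernel $(\nu_D)_{D\in\mathcal D}$ on $\R^d$ is \emph{$H$-analytic} if
\begin{enumerate}
\item[(K1)] $\int y\,d\nu_0(y)=0$, and $\int e^{|y|/H}d\nu_D(y)\le2$ for all $D\in\mathcal D$;
\item[(K2)] there is a holomorphic function $\mathcal L$ on $\{|b|\le1/H\}\times\{|\zeta|\le1/H\}\subset\CC^{2d}$, bounded by $H$, such that $\mathcal L(b,D)=\int e^{b\cdot y}d\nu_D(y)$ when $D$ is real.
\end{enumerate}
\end{defin}

\section{Our contribution}\label{sec:main}
The first result passes from averages of a random Laplace transform to a single realization.

\begin{theorem}\label{th:transfer}
Let $Z$ be the Laplace transform of a random, compactly supported sub-probability measure on $\R^q$. Let $k\ge1$ be an integer and let $U,R_0>0$. Assume that, for $\max_j|\lambda_j|\le R_0$, the product below is integrable and
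\[
\E\big[Z(\lambda_1)\cdots Z(\lambda_{2k})\big]=e^{\Psi(\lambda_1,\dots,\lambda_{2k})},
\]
where $\Psi$ is holomorphic and $|\Psi|\le U$. Then
\[
\PP\Big(Z\text{ has a zero in }\Big\{|\lambda|\le\frac{R_0}{6\sqrt q}\Big\}\Big)\le48\cdot4^q\,Ue^{-k}+2\big(1-\E[Z(0)^{2k}]\big).
\]
\end{theorem}

\begin{remark}
Zeros of random partition functions have been controlled by combining Jensen's formula with a second moment estimate \cite{EM18,BHLLR25}. Here $Z(\lambda)$ is not concentrated enough for a direct second moment argument. Take $L=0$ and $q=1$, and omit $\chi$. Then $Z(\lambda)=\exp(\lambda^2|w|^2/(2n))$ with $w\sim\mathcal N(0,I_n)$, and for $0\le\lambda<\sqrt{n/2}$,
\[
\E[Z(\lambda)^2]\big/\E[Z(\lambda)]^2\ge(1+\lambda^4/n^2)^{n/2}.
\]
This diverges once $\lambda\gg n^{1/4}$. We work instead with $\prod_{j=1}^kZ(e^{2\pi ij/k}\lambda)$, which vanishes whenever $Z(\lambda)$ does, and from which all the random cumulants of order less than $k$ cancel. The product itself is classical: it underlies the Dandelin--Graeffe root-finding method \cite{Hou59} and Good's formula for cumulants \cite{Good75}.
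\end{remark}

The second result allows us to verify the hypothesis of Theorem \ref{th:transfer} one layer at a time.

\begin{theorem}\label{th:step}
There is an absolute constant $C_0$ with the following property. Let $(\nu_D)_{D\in\mathcal D}$ be $H$-analytic. Let $(D,E)$ be $H$-regular and measurable with respect to a $\sigma$-field $\mathcal F$, with $D\in\mathcal D$ on $E$. Suppose that, on $E$ and conditionally on $\mathcal F$, the vectors $Y_1,\dots,Y_n$ are independent with law $\nu_D$. For a bounded Borel set $\mathcal D'\supseteq\{|D|\le1/H\}$ put
\[
D':=\frac1n\sum_{i=1}^nY_i,\qquad E':=E\cap\{D'\in\mathcal D'\}.
\]
If $n\ge H^{C_0}$, then $(D',E')$ is $H^{C_0}$-regular.
\end{theorem}

We now state the result for neural networks. The parameter $\beta$ trades the range of validity against the probability of exceptional weights; $\beta=\log n$ is a natural first choice.

\begin{theorem}\label{th:nn}
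Under Assumptions \ref{ass:W} and \ref{ass:s}, there are constants $a\ge4$ and $c,C,n_0$, depending only on $L$, $q$ and the activations, with the following property. For $n\ge n_0$ and $\log n\le\beta\le n^{1/(4a)}$, there is a set of weights of probability at least $1-e^{-\beta^2/4}$ on which all of the following hold.
\begin{enumerate}
\item[(i)] The function $Z$ in \eqref{Zdef} has no zero in $\{|\lambda|\le\sqrt n/\beta^a\}$. Moreover $\|W^{(\ell)}\|\le3\sqrt n$ for all $\ell$, and $\E_X[|f(X)|^{2j}]\le(Cn)^j$ for all integers $0\le j\le n$.
\item[(ii)] Let $\beta^2\le T\le\sqrt n/\beta^a$ and $2\le J\le\beta$, let $\hmom$ be $\eta$-accurate, and suppose that
\begin{equation}\label{Delta}
\Delta:=n\Big(\frac{\beta^aT}{\sqrt n}\Big)^{J+1}+\eta\,(\beta^2T)^J\le1 .
\end{equation}
Then $|\hp|\le C$, $\mu(\mathcal Q_T^c)\le e^{-cT^2}$, and for every convex Borel set $B\subseteq\R^q$,
\begin{equation}\label{mainbound}
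\Big|\int_B\hp(y)\,dy-\mu(B)\Big|\le C\big(\Delta+e^{-c\beta^2}\big)\,\mu(B)+e^{-cT^2}.
\end{equation}
\item[(iii)] Partition $\mathcal Q_T$ and $[-\beta,\beta]^q$ into regular grids of cubes of side at most $h\le1/(\beta T)$. In \eqref{phat}, replace $y$ by the centre of its cube and the integral by its midpoint Riemann sum. The resulting histogram satisfies the conclusions of (ii), with $\Delta+\beta Th$ in place of $\Delta$ in \eqref{mainbound}.
\end{enumerate}
\end{theorem}

\begin{example}
Take $\beta=\log n$ and exact moments. A byproduct of the proof, see \eqref{tail}, \eqref{psize} and \eqref{smooth}, is that
\[
e^{-Ct^2}\le\PP_X(f_1(X)>t)\le e^{-ct^2}\qquad\text{for }\beta^2\le t\le\sqrt n/\beta^{a+1}.
\]
By \eqref{mainbound} with $T=\beta t$, a fixed number $J$ of moments determines this probability within a factor $1+o(1)$ for $t$ up to $n^{(J-1)/(2J+2)}$, apart from logarithmic factors. Thus two, three and four moments reach $n^{1/6}$, $n^{1/4}$ and $n^{3/10}$. When $\sigma_L$ is bounded, $|f(x)|\le C\sqrt n$ for every $x$, so the admissible values of $T$ cover the entire range of the network up to logarithmic factors.
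\end{example}

\begin{remark}
Theorem \ref{th:step} is applied to the Gram matrices of the hidden layers on $r$ independent inputs. Their cumulants of each fixed order are estimated in \cite{Han24} for deterministic inputs. We need all orders at once, with constants polynomial in $r$. To avoid differentiating the activation, we use the technique of \cite{CP25,Cel26}: restrict the conditional covariance to a neighbourhood of its invertible limit, as in \cite{Trev23}, and expand the Gaussian density in the covariance. Those works expand to a finite order along real segments, whereas we continue the density to complex covariances.
\end{remark}

\section{Low probability estimation in polynomial time}\label{sec:alg}
Fix $\delta\in(0,1/2]$ and $m\ge1$. We say that a histogram $\pi$ on $\R^q$ is a \emph{$(\delta,m)$-estimate} of $\mu$ if
\begin{equation}\label{dm}
|\pi(B)-\mu(B)|\le\tfrac12n^{-m}\mu(B)+\exp(-2n^{1-\delta})\qquad\text{for all convex Borel sets }B.
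\end{equation}
For large $n$ this implies
\[
\Big|\frac{\pi(B)}{\mu(B)}-1\Big|\le n^{-m}\qquad\text{whenever }\mu(B)\ge\exp(-n^{1-\delta}).
\]
The set $B$ may depend on the weights. Since $q$ is fixed, $\pi(B)$ is computable in polynomial time for every polyhedron with polynomially many facets. This includes the events that one output exceeds a threshold, or exceeds all the others by given margins.

\begin{theorem}\label{th:alg}
Let Assumptions \ref{ass:W} and \ref{ass:s} hold. There is $\theta>0$ such that, for all large $n$, the following holds on a set $\mathcal G$ of weights of probability at least $1-\exp(-n^\theta)$.
\begin{enumerate}
\item[(a)] From at most $n^{8(m+1)/\delta+2}$ independent samples of $f(X)$, without access to the weights, one can compute a histogram which is a $(\delta,m)$-estimate with probability at least $1-1/n$. The running time is $n^{O(m/\delta+mq)}$, with an absolute constant in the exponent.
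\item[(b)] Suppose that, for each $\ell$, the line can be split into finitely many intervals on which $\sigma_\ell$ is Lipschitz. Then a deterministic algorithm computes a $(\delta,m)$-estimate from the weights in time $n^C$, without evaluating the network on any input.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:nn} with
\[
\beta=n^{\delta/(4a+4)},\quad T=\beta n^{(1-\delta)/2},\quad J=\Big\lfloor\frac{4(m+1)}\delta\Big\rfloor,\quad\eta=n^{-J/2},\quad h=n^{-m-1}.
\]
Then $\beta^aT/\sqrt n=n^{-\delta/4}$ and $\beta^2T\le n^{1/2-\delta/4}$. Hence $\Delta+\beta Th=o(n^{-m})$ and $e^{-cT^2}\le\exp(-2n^{1-\delta})$. So $\eta$-accurate moments of degree at most $J$ yield a $(\delta,m)$-estimate. Enumerating the two grids and the lattice points in Definition \ref{def:est} takes time $n^{O(mq)}$. It remains to obtain the moments.

For (a), use the empirical moments of $n^{2J+2}$ samples. By Theorem \ref{th:nn}(i) and Chebyshev's inequality, each of these finitely many moments has error larger than $\eta$ with probability at most $(Cn)^Jn^Jn^{-2J-2}=O(n^{-2})$.

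For (b), we propagate moments through the layers. As in \cite{Wu26}, a repeated neuron is handled through a power of its activation. We claim that, for all fixed integers $j,m_1\ge1$, the mixed moments of degree at most $j$ of the $n$ coordinates of $z^{(\ell)}(X)$ can be computed within $n^{-m_1}$ in polynomial time, outside a set of weights of probability $\exp(-n^c)$. For $\ell=1$ they are given by Wick's formula.

Assume the claim for some $\ell\le L$, and choose $q'\le j$ distinct coordinates of $z^{(\ell)}$. They are the output of a network \eqref{net} with $\ell-1$ hidden layers; call their law $\mu'$. Put $m'=m_1+2j$. By the induction hypothesis and the first paragraph, we can compute a $(1/2,m')$-estimate $\pi'$ of $\mu'$. It has bounded density and is supported on a cube $\mathcal Q_{T'}$ with $T'\le\sqrt n$. This cube is divided into polynomially many cells $\mathsf Q$ of side at most $n^{-m'-1}$, and
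\[
\sum_{\mathsf Q}|\pi'(\mathsf Q)-\mu'(\mathsf Q)|\le n^{-m'},\qquad\mu'(\mathcal Q_{T'}^c)\le e^{-\sqrt n}.
\]
Let $g(y)=\prod_{i\le q'}\sigma_\ell(y_i)^{\alpha_i}$ with $\sum_i\alpha_i\le j$. On $\mathcal Q_{T'}$ we have $|g|\le Cn^{j/2}$. The same bound holds for the Lipschitz constant of $g$ on every cell, except for those meeting finitely many hyperplanes of the form $\{y_i=t\}$. The exceptional cells have total volume at most $Cn^{j/2-m'}$. The integral of $|g|$ outside $\mathcal Q_{T'}$ is at most $(Cn)^{j/2}e^{-\sqrt n/2}$, by the Cauchy--Schwarz inequality. Therefore, denoting by $y_{\mathsf Q}$ the centres of the cells,
\[
\Big|\sum_{\mathsf Q}g(y_{\mathsf Q})\pi'(\mathsf Q)-\int g\,d\mu'\Big|\le Cn^{j-m'}.
\]
A union bound over the $O(n^j)$ choices of coordinates gives all the moments of $h^{(\ell)}(X)$ of degree at most $j$ with this accuracy. Each moment of $z^{(\ell+1)}(X)$ of degree at most $j$ is a known linear combination of these. When $\|W^{(\ell+1)}\|\le3\sqrt n$, the absolute values of its coefficients sum to at most $(3\sqrt n)^j$. The resulting error is $Cn^{3j/2-m'}\le n^{-m_1}$, which proves the claim. The case $\ell=L+1$ gives (b).
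\end{proof}

\begin{remark}[Quasi-polynomial time]
Take instead $\beta=\log n$, $T=\sqrt n/\beta^{a+1}$, $J=\lceil(m+2)\beta/\log\beta\rceil$ and $\eta=n^{-J}$. Then $\Delta\le n\beta^{-J}+n^{-J/2}=o(n^{-m})$. The empirical moments of $n^{4J}$ samples fail to be $\eta$-accurate with probability at most $(J+1)^q(C/n)^J$. Thus, outside a set of weights of probability $e^{-(\log n)^2/4}$, time $n^{O(\log n/\log\log n)}$ gives relative error $n^{-m}$ for all convex events of probability at least $\exp(-n/(\log n)^{2a+3})$.
\end{remark}

\begin{remark}[An assumption on the weights is needed]
With $L=2$ and $\sigma_\ell(t)=\ind\{t>0\}$, the first layer can compute the literals $\ind\{\pm x_i>0\}$, the second the clauses of a formula with at most $s$ variables and $s$ clauses, and the output the number of satisfied clauses. The probability that all clauses hold is either $0$ or at least $2^{-s}$. Taking $n^{1-\delta}\ge2s$, we see that achieving \eqref{dm} for all weights would decide satisfiability.
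\end{remark}

\begin{remark}[Limitations]
The constants $a$ and $n_0$, and the exponent in (b), grow quickly with the depth in our proof, so we make no claim about practical widths. The algorithm in (b) differs from cumulant propagation, whose own relative error we do not analyse. Probabilities of order $e^{-cn}$ and activations of superlinear growth are not covered.
\end{remark}

\subsection{The case of a Bayesian posterior}
The exceptional set in Theorem \ref{th:alg} is small enough to allow a change of the law of the weights. Let $(x^{(i)},y^{(i)})_{i\le p}$ be fixed training data with $|x^{(i)}|^2\le2n$ and $|y^{(i)}|\le1$. The posterior under the Gaussian likelihood has density proportional to
\[
\mathcal V:=\exp\Big(-\frac12\sum_{i=1}^p|f(x^{(i)})-y^{(i)}|^2\Big)
\]
with respect to the law $\Pi_0$ of Assumption \ref{ass:W}.

\begin{corollary}
For weights drawn from this posterior, the conclusions of Theorem \ref{th:alg} hold with probability at least $1-\exp(Cp-n^\theta)$. For weights drawn from an arbitrary law $\Pi$, they hold with probability at least $1-n^{-\theta}\big(\mathrm{KL}(\Pi\,\|\,\Pi_0)+\log2\big)$.
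\end{corollary}

\begin{proof}
Linear growth gives $\E[|h^{(\ell)}(x^{(i)})|^2]\le Cn$ by induction on $\ell$, and hence $\E[|f(x^{(i)})|^2]\le C$. By Jensen's inequality $\E[\mathcal V]\ge e^{-Cp}$. Since $\mathcal V\le1$, the posterior density is at most $e^{Cp}$, which proves the first statement. The second follows from the data processing bound $\Pi(\mathcal G^c)\log(1/\Pi_0(\mathcal G^c))\le\mathrm{KL}(\Pi\,\|\,\Pi_0)+\log2$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{th:transfer}}\label{app:transfer}
We may assume $2Ue^{-k}\le1$, since otherwise the bound is trivial. Put $\omega=e^{2\pi i/k}$ and
\[
G(\lambda):=\prod_{j=1}^kZ(\omega^j\lambda).
\]
Then $G(\omega\lambda)=G(\lambda)$, $\overline{G(\lambda)}=G(\bar\lambda)$ and $0\le G(0)\le1$. Fix $\lambda,\lambda'$ of norm at most $R_0/3$. For $s\in\CC$ with $|s|\le3$, let
\[
\Theta(s):=\Psi(s\omega\lambda,\dots,s\omega^k\lambda,\,s\omega\lambda',\dots,s\omega^k\lambda'),\qquad\text{so that}\quad e^{\Theta(s)}=\E[G(s\lambda)G(s\lambda')].
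\]
The continuous function $\Theta(\omega s)-\Theta(s)$ takes values in $2\pi i\mathbb Z$ and vanishes at $0$, so it vanishes everywhere. Hence $\Theta$ is a power series in $s^k$, and the Schwarz bound gives $|\Theta(1)-\Theta(0)|\le2U3^{-k}\le2Ue^{-k}$. Since $e^{\Theta(0)}=\E[G(0)^2]\le1$ and $|e^w-1|\le2|w|$ for $|w|\le1$,
\[
\big|\E[G(\lambda)G(\lambda')]-\E[G(0)^2]\big|\le4Ue^{-k}.
\]
Applying this to the pairs $(\lambda,\bar\lambda)$, $(\lambda,0)$ and $(0,\bar\lambda)$, we get
\begin{equation}\label{Gvar}
\E\big[|G(\lambda)-G(0)|^2\big]\le12Ue^{-k}\qquad\text{for }|\lambda|\le R_0/3.
\end{equation}
Let $R=R_0/(6\sqrt q)$. By Cauchy's integral formula, $\sup_{|\lambda|\le R}|G(\lambda)-G(0)|$ is at most $2^q$ times the average of $|G-G(0)|$ over the torus on which every coordinate has modulus $2R$. The points of this torus have norm $R_0/3$. By \eqref{Gvar} and the inequalities of Jensen and Markov,
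\[
\PP\Big(\sup_{|\lambda|\le R}|G(\lambda)-G(0)|\ge\tfrac12\Big)\le48\cdot4^qUe^{-k}.
\]
Also $\PP(G(0)<1/2)\le2\E[1-G(0)]\le2(1-\E[G(0)^2])$. Outside these two events $G$ has no zero in $\{|\lambda|\le R\}$, and neither does its factor $Z$.\qed

\section{Proof of Theorem \ref{th:step}}\label{app:step}
We first record two consequences of Definition \ref{def:reg}. For $0<\rho\le1$ and $0\le s\le\rho/(8H)$, property (R2) with $t=\rho/(2H)$ gives
\begin{equation}\label{T}
\E\big[\ind_E\ind\{|D|>\rho\}e^{ns|D|}\big]\le He^{Hnt^2-n(t-s)\rho}\le He^{-n\rho^2/(8H)}.
\end{equation}
If $n\ge H$, then $M(0)\ge1/2$ by (R1). By (R3), $M$ has a holomorphic logarithm on $\{|b|\le1/H\}$ which is real at $0$. From (R2) and \eqref{BC},
\begin{equation}\label{logM}
|\log M(b)|\le8Hn|b|^2+3\log(2H)\qquad\text{for }|b|\le1/(2H).
\end{equation}

\subsection{Proof of (R1) and (R2)}
We have $\mathcal L(0,\zeta)=1$ for real $\zeta$, and hence for all $\zeta$. By the Schwarz bound, $|\mathcal L(b,\zeta)-1|\le2H^2|b|$. Thus $\psi:=\log\mathcal L$ is holomorphic and bounded by $1$ for $|b|\le1/(4H^2)$ and $|\zeta|\le1/H$. By (K1), $\psi(\cdot,0)$ vanishes at $0$ together with its gradient. The difference $\psi(b,\zeta)-\psi(b,0)$ vanishes when $b=0$ and when $\zeta=0$. Applying the Schwarz bound in each variable,
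\begin{equation}\label{psi}
|\psi(b,\zeta)|\le H_1|b|(|b|+|\zeta|),\qquad H_1:=16H^4.
\end{equation}

Let $F_b(D):=(\int e^{b\cdot y}d\nu_D(y))^n$, which equals $\E[e^{nb\cdot D'}\mid\mathcal F]$ on $E$. On $\{|\zeta|\le1/H\}$ it has the holomorphic extension $F_b(\zeta)=e^{n\psi(b,\zeta)}$. For $D\in\mathcal D$ with $|D|>1/H$, Jensen's inequality and (K1) give $|F_b(D)|\le2^{nH|b|}\le e^{nH^2|b||D|}$. Therefore
\begin{equation}\label{Fb}
|F_b(D)|\le e^{nH_1|b|(|b|+|D|)}\qquad\text{for all }D\in\mathcal D\text{ and }|b|\le1/(4H^2).
\end{equation}

Now use $e^{nt|D'|}\le\sum_{j,\pm}e^{\pm nt\sqrt d\,D'_j}$, followed by \eqref{Fb} and (R2). With $H_2:=2H^2H_1^2$ and $0\le t\le1/H_2$, we obtain
\begin{equation}\label{R2new}
\E\big[\ind_Ee^{nt|D'|}\big]\le2dH\exp\big(nt^2d(H_1+HH_1^2)\big)\le H_2e^{H_2nt^2}.
\end{equation}
This proves (R2) for $(D',E')$. On $E\setminus E'$ we have $|D'|>1/H$, so the computation \eqref{T}, applied to \eqref{R2new}, gives
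\begin{equation}\label{EE}
\E\big[\ind_{E\setminus E'}e^{ns|D'|}\big]\le H_2e^{-n/(8H^2H_2)}\qquad\text{for }0\le s\le1/(8HH_2).
\end{equation}
The case $s=0$ proves (R1), if $C_0$ is large enough.

\subsection{Proof of (R3)}
We will write $F_b(D)$ as a superposition of exponentials in $D$, whose expectations are values of $M$. The first lemma is a local form of the Bargmann--Fock reproducing formula (compare \cite{BBS08}). The second is a quantitative complex Laplace estimate. Both are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:fock}
Let $F$ be holomorphic on $\{|\zeta|\le\rho\}\subset\CC^d$, let $N>0$, and set
\[
\mathcal RF(w):=\Big(\frac N{\pi\rho^2}\Big)^d\int_{|\zeta|\le\rho}F(\zeta)\exp\Big(\frac N{\rho^2}\big(\bar\zeta\cdot w-|\zeta|^2\big)\Big)\,d\zeta ,
\]
where $d\zeta$ is the Lebesgue measure on $\CC^d$. For $|w|\le\rho/4$,
\[
|\mathcal RF(w)-F(w)|\le2^{d+1}e^{-N/2}\sup_{|\zeta|\le\rho}|F(\zeta)|.
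\]
\end{lemma}

\begin{lemma}\label{lem:laplace}
Let $\varepsilon=1/(100d)$ and $N\ge100d$. If $g$ is holomorphic on $\{|w|\le4\}\subset\CC^{2d}$ and $|g|\le\varepsilon$ there, then
\[
\Big|\Big(\frac N\pi\Big)^d\int_{w\in\R^{2d},\,|w|\le1}e^{-N(w\cdot w-g(w))}\,dw\Big|\ge\frac12e^{-2\varepsilon N}.
\]
\end{lemma}

Choose
\[
\varepsilon=\frac1{100d},\qquad\rho=\frac1{12H},\qquad\kappa=\frac\varepsilon{1000H_2},\qquad N=n\kappa\rho^2,\qquad b_0=\frac{\varepsilon\kappa\rho^2}{6H_1}.
\]
The inverses of $\varepsilon,\rho,\kappa,b_0$ are bounded by absolute powers of $H$. Hence, for large $C_0$, we have $b_0\ge H^{-C_0}$, and $N$ exceeds any prescribed absolute power of $H$. Fix $b\in\CC^d$ with $|b|\le b_0$. We must show that $M'(b):=\E[\ind_{E'}e^{nb\cdot D'}]$ is not zero.

By \eqref{psi},
\begin{equation}\label{npsi}
n|\psi(b,\zeta)|\le2nH_1b_0=\varepsilon N/3\qquad\text{for }|\zeta|\le1/H.
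\end{equation}
We compare $M'(b)$ with $I(b):=\E[\ind_E\,\mathcal RF_b(D)]$, in three steps.

First, \eqref{EE} gives $|M'(b)-\E[\ind_EF_b(D)]|\le H_2e^{-N}$.

Second, on $\{|D|\le\rho/4\}$, Lemma \ref{lem:fock} and \eqref{npsi} give $|F_b(D)-\mathcal RF_b(D)|\le2^{d+1}e^{\varepsilon N-N/2}$.

Third, both $|F_b(D)|$ and $|\mathcal RF_b(D)|$ are at most $e^{\varepsilon N+n\kappa\rho|D|}$ on $E$. This follows from \eqref{Fb} for the former, and from \eqref{npsi} and $N/\rho^2=n\kappa$ for the latter. Apply \eqref{T} with radius $\rho/4$ and $s=\kappa\rho$. On $E\cap\{|D|>\rho/4\}$, each of the two functions contributes at most $He^{\varepsilon N-n\rho^2/(128H)}\le He^{\varepsilon N-N}$.

Altogether,
\begin{equation}\label{MI}
|M'(b)-I(b)|\le\big(H_2+2H+2^{d+1}\big)e^{(\varepsilon-1/2)N}.
\end{equation}

By Fubini's theorem and the substitution $\zeta=\rho(u+iv)$, with $w=(u,v)\in\R^{2d}$,
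\[
I(b)=\Big(\frac{n\kappa}\pi\Big)^d\int_{|\zeta|\le\rho}F_b(\zeta)M(\kappa\bar\zeta)e^{-n\kappa|\zeta|^2}d\zeta
=\Big(\frac N\pi\Big)^d\int_{|w|\le1}e^{-N(w\cdot w-g(w))}dw,
\]
where
\[
g(u,v):=\frac1N\Big(n\psi\big(b,\rho(u+iv)\big)+\log M\big(\kappa\rho(u-iv)\big)\Big).
\]
This formula defines a holomorphic function of complex $(u,v)$ with $|w|\le4$, because then $\rho|u\pm iv|<6\rho=1/(2H)$. By \eqref{npsi} and \eqref{logM},
\[
|g|\le\frac\varepsilon3+288H\kappa+\frac{3\log(2H)}N\le\varepsilon .
\]
Lemma \ref{lem:laplace} gives $|I(b)|\ge\frac12e^{-2\varepsilon N}$. Since $d\le H$, this exceeds the right-hand side of \eqref{MI} when $C_0$ is large. Hence $M'(b)\ne0$.\qed

\section{Proof of Theorem \ref{th:nn}}\label{app:nn}
Throughout, $n$ is large, and hence so is $\beta$.

\subsection{Regularity of the Gram matrices}
Let $X_1,\dots,X_r$ be independent copies of $X$, with $r\ge2$, and put
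\[
A^{(\ell)}_{jj'}:=\frac1nh^{(\ell)}(X_j)\cdot h^{(\ell)}(X_{j'}),\qquad D^{(\ell)}:=A^{(\ell)}-K^{(\ell)}.
\]
Let $\mathcal D_\ell$ be the set of symmetric $D$ such that $K^{(\ell)}+D$ is positive semidefinite with diagonal entries at most $2v_\ell$. It is bounded, and by \eqref{Kform} it contains $\{|D|\le\gamma_\ell\}$. Let $E_\ell$ be the event that $D^{(\ell')}\in\mathcal D_{\ell'}$ for all $0\le\ell'\le\ell$. Then $\ind_{E_L}=\prod_j\chi(X_j)$.

\begin{lemma}\label{lem:gram}
There is $C_1$, independent of $r$ and $n$, such that $(D^{(L)},E_L)$ is $r^{C_1}$-regular whenever $n\ge r^{C_1}$.
\end{lemma}

\begin{proof}
Given the inputs and the first $\ell-1$ weight matrices, the vectors $(z_i^{(\ell)}(X_j))_{j\le r}$, $i=1,\dots,n$, are independent with law $\mathcal N(0,A^{(\ell-1)})$. Thus $D^{(\ell)}$ is conditionally an average of $n$ independent vectors with law $\nu_{D^{(\ell-1)}}$, where $\nu_D$ is the law of
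\[
Y=\sigma_\ell(G)\sigma_\ell(G)^\top-K^{(\ell)},\qquad G\sim\mathcal N(0,K^{(\ell-1)}+D),\quad D\in\mathcal D_{\ell-1}.
\]
This also covers $\ell=0$ if we let $\sigma_0$ be the identity, $K^{(-1)}=I_r$, $\gamma_{-1}=v_{-1}=1$, $D^{(-1)}=0$, and $E_{-1}$ the whole probability space. The pair $(D^{(-1)},E_{-1})$ is trivially regular. It suffices to show that the kernels are $Cr^2$-analytic, since the lemma then follows from $L+1$ applications of Theorem \ref{th:step}.

By the definition of $K^{(\ell)}$, the measure $\nu_0$ is centred. Assumption \ref{ass:s} gives $|Y|\le C(r+|G|^2)$, and each $G_j$ has variance at most $2v_{\ell-1}$. By convexity,
\[
\E\big[e^{4|Y|/H}\big]\le e^{Cr/H}\max_j\E\big[e^{CrG_j^2/H}\big]\le2
\]
once $H$ is a large multiple of $r$. This proves (K1).

For (K2), write $K=K^{(\ell-1)}$. For a complex symmetric $\zeta$ with $|\zeta|<\gamma_{\ell-1}/(8r)$, the matrix $Q=K^{-1/2}\zeta K^{-1/2}$ satisfies $\|Q\|\le1/(8r)$. Let $\xi\sim\mathcal N(0,I_r)$, let $Y_0$ be the value of $Y$ at $G=K^{1/2}\xi$, and set
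\[
\mathcal L(b,\zeta):=\E\Big[e^{b\cdot Y_0}\exp\Big(-\tfrac12\tr\log(I+Q)+\tfrac12\xi\cdot\big(I-(I+Q)^{-1}\big)\xi\Big)\Big].
\]
For real $\zeta$, the second exponential is the density of $\mathcal N(0,I+Q)$ with respect to $\mathcal N(0,I)$, so $\mathcal L$ is the required Laplace transform. For complex $\zeta$, its modulus is at most
\[
\Big(1-\frac1{8r}\Big)^{-r/2}e^{|\xi|^2/(8r)}\le2e^{|\xi|^2/(8r)},
\]
and $\E[e^{|\xi|^2/(4r)}]\le\sqrt2$. By the Cauchy--Schwarz inequality and dominated convergence, $\mathcal L$ is holomorphic and bounded by $4$ for $|b|<2/H$.
\end{proof}

\subsection{Proof of (i) and choice of the set of weights}
Integrating over the last layer, we have for $\lambda_1,\dots,\lambda_r\in\CC^q$
\begin{equation}\label{replica}
\E\Big[\prod_{j=1}^rZ(\lambda_j)\Big]=\E\big[\ind_{E_L}e^{\Gamma\cdot A^{(L)}/2}\big]=e^{\Gamma\cdot K^{(L)}/2}M\Big(\frac\Gamma{2n}\Big),\qquad\Gamma_{jj'}:=\lambda_j\cdot\lambda_{j'},
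\end{equation}
where $M$ is associated with $(D^{(L)},E_L)$. Fubini's theorem applies because $A^{(L)}$ is bounded on $E_L$.

Take $k=\lceil\beta^2\rceil$, $r=2k$ and $H=r^{C_1}$, increasing $C_1$ so that $H\ge rv_L$. Choose the constant $a\ge4$ so large that $36q\,rH\le\beta^{2a-4}$. Since $\beta\le n^{1/(4a)}$, we then have $H\le\sqrt n$, and Lemma \ref{lem:gram} applies.

Let $R_0^2=n/(rH)$. If $\max_j|\lambda_j|\le R_0$, then $|\Gamma|\le n/H$. By \eqref{logM} and $|K^{(L)}|\le rv_L$, the function \eqref{replica} has a holomorphic logarithm bounded by $5n$. Also $\E[Z(0)^{2k}]=\PP(E_L)\ge1-e^{-\sqrt n}$. Theorem \ref{th:transfer} now shows that, with probability at least $1-e^{-\beta^2/2}$,
\begin{equation}\label{G1}
Z(\lambda)\ne0\qquad\text{for }|\lambda|\le R:=\sqrt n/\beta^{a-2}.
\end{equation}
Note that $\beta^6\le R\le\sqrt n$.

We also need a bound at all frequencies. Apply \eqref{replica} with $r=2$, $\lambda_1=s+iu$ and $\lambda_2=s-iu$, where $s,u\in\R^q$. Writing $A=A^{(L)}$,
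\[
\E\big[|Z(s+iu)|^2\big]\le\E\Big[\ind_{E_L}\exp\Big(\frac{|s|^2}2(A_{11}+A_{22}+2A_{12})-\frac{|u|^2}2(A_{11}+A_{22}-2A_{12})\Big)\Big].
\]
On $E_L$ we have $A_{11}+A_{22}+2A_{12}\le8v_L$. The quantity $A_{11}+A_{22}-2A_{12}$ is nonnegative, and it is at least $\gamma_L$ when $|D^{(L)}|\le\gamma_L/2$. By Lemma \ref{lem:gram} with $r=2$ and \eqref{T},
\[
\E\big[|Z(s+iu)|^2\big]\le C\exp\big(4v_L|s|^2-c\min(|u|^2,n)\big).
\]
By Markov's inequality, with probability at least $1-Ce^{-\beta^2}$,
\[
\int_{\R^{2q}}|Z(s+iu)|^2\,\frac{\exp\big(-5v_L|s|^2+c\min(|u|^2,n)\big)}{(1+|u|)^{q+1}}\,ds\,du\le e^{\beta^2}.
\]
The subharmonic function $|Z|^2$ is bounded at each point by its average over the unit ball around that point. After a change of constants, this gives
\begin{equation}\label{G2}
|Z(s+iu)|\le(1+|u|)^q\exp\big(\beta^2+C|s|^2-c\min(|u|^2,n)\big)\qquad\text{for all }s,u\in\R^q.
\end{equation}

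Finally, with probability at least $1-e^{-cn}$,
\begin{equation}\label{G3}
Z(0)\ge1-e^{-cn},\qquad\max_\ell\|W^{(\ell)}\|\le3\sqrt n.
\end{equation}
The first bound follows from (R1) for $r=2$ and Markov's inequality. The second follows from $\PP(\|W^{(\ell)}\|>2\sqrt n+t)\le e^{-t^2/2}$, see \cite{DS01}. It implies $|f(x)|\le C(\sqrt n+|x|)$ for all $x$, and hence the moment bound in (i).

The set of weights in the theorem is the one on which \eqref{G1}, \eqref{G2} and \eqref{G3} hold. It has probability at least $1-e^{-\beta^2/4}$. The rest of the proof is deterministic in the weights.

\subsection{Approximation of the cumulant generating function}
By \eqref{G1}, $\Lambda:=\log(Z/Z(0))$ is holomorphic on $\{|\lambda|\le R\}$, with $\Lambda(0)=0$. Since $|Z(\lambda)|\le Z(\re\lambda)$, the bounds \eqref{G2} and \eqref{BC} give
\begin{equation}\label{Lam}
|\Lambda(\lambda)|\le C(\beta^2+|\lambda|^2)\qquad\text{for }|\lambda|\le R/2.
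\end{equation}
Put $V=\nabla^2\Lambda(0)$. By Cauchy's estimates,
\[
|\nabla\Lambda(0)|\le C\beta,\qquad\|V\|\le C,\qquad\|\nabla^2\Lambda(\lambda)-V\|\le C|\lambda|/R\quad\text{for }|\lambda|\le R/4.
\]
For real $u$ with $|u|=\beta^2$, we have $\re\Lambda(iu)=-\frac12u\cdot Vu+O(|u|^3/R)$. On the other hand, \eqref{G2} gives $\re\Lambda(iu)\le2\beta^2-c|u|^2$. Hence $V\succeq cI$. By Taylor's formula, there is $c_1>0$ such that
\begin{equation}\label{convex}
cI\preceq\nabla^2\Lambda(s)\preceq CI,\qquad\re\Lambda(s+iu)\le\Lambda(s)-c|u|^2\qquad\text{for real }|s|,|u|\le c_1R.
\end{equation}

Let $S:=\beta T$, so that $S\le R/\beta$. We claim that
\begin{equation}\label{close}
\sup_{|\lambda|\le S}|\hL(\lambda)-\Lambda(\lambda)|\le C\Delta',\qquad\Delta':=\Delta+e^{-c\beta^2}.
\end{equation}
Let $\Lambda_{\le J}$ be the Taylor polynomial of degree $J$ of $\Lambda$. By \eqref{Lam} and Cauchy's bound on the ball of radius $R/2$, for $|\lambda|\le S$,
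\[
|\Lambda(\lambda)-\Lambda_{\le J}(\lambda)|\le CR^2(2S/R)^{J+1}\le Cn(\beta^aT/\sqrt n)^{J+1}.
\]
Next, let $\mathfrak m_\alpha=\E_X[\chi(X)f(X)^\alpha]/Z(0)$. By \eqref{G3}, part (i) and the Cauchy--Schwarz inequality, in degrees at most $J\le\beta$ these numbers differ from the true moments by at most $Ce^{-cn/2}(Cn)^{J/2}$. This is exponentially small, because $J\log n\le\beta^2=o(n)$. So the polynomial
\[
P(\lambda):=\sum_{\alpha_1+\dots+\alpha_q\le J}(\hmom_\alpha-\mathfrak m_\alpha)\lambda^\alpha/\alpha!
\]
is bounded by $C(\eta+e^{-cn})$ on the unit ball. Observe that $\hL-\Lambda_{\le J}$ is the Taylor polynomial of degree $J$ of $\log(1+Pe^{-\Lambda})$. On $\{|\lambda|\le1/\beta\}$ we have $|\Lambda|\le C$, and $\eta=o(1)$ by \eqref{Delta}. Thus this logarithm is holomorphic and bounded by $C(\eta+e^{-cn})$ there. Cauchy's bound gives
\[
|\hL(\lambda)-\Lambda_{\le J}(\lambda)|\le C(\eta+e^{-cn})(\beta S)^J\qquad\text{for }|\lambda|\le S.
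\]
Since $(\beta S)^J=(\beta^2T)^J\le e^{\beta^2}$, this proves \eqref{close}.

\subsection{Proof of (ii)}
The measure $\mu$ need not have a density, so we smooth it at the very small scale $\tau:=e^{-T^2}$. Let $\xi\sim\mathcal N(0,I_q)$ be independent of $X$, and let $p_\tau$ be the density of the law of $f(X)+\tau\xi$ restricted to $\{\chi(X)=1\}$. Fourier inversion for the exponentially tilted density gives, for every $s\in\R^q$,
\begin{equation}\label{inv}
p_\tau(y)=\frac1{(2\pi)^q}\int_{\R^q}Z(s+iu)\,e^{\tau^2(s+iu)\cdot(s+iu)/2-(s+iu)\cdot y}\,du .
\end{equation}

Let $y\in\mathcal Q_{2T}$ and $|s|\le S/2$, and write $\Lambda_y(\lambda):=\Lambda(\lambda)-\lambda\cdot y$. We split \eqref{inv} into three regions.
\begin{itemize}
\item By \eqref{G2}, the region $|u|>c_1R$ contributes at most $C\tau^{-2q}e^{CS^2-cR^2}$. This is at most $e^{-\beta^2}e^{\Lambda_y(s)}$, because $T\le S\le R/\beta$ and $\Lambda_y(s)\ge-CS^2$.
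\item By \eqref{convex}, the region $|u|\le c_1R$, $u\notin[-\beta,\beta]^q$ contributes at most $Ce^{-c\beta^2}e^{\Lambda_y(s)}$.
\item On $[-\beta,\beta]^q$ we have $Z(0)e^{\tau^2(s+iu)\cdot(s+iu)/2}=1+O(e^{-\beta^2})$.
\end{itemize}
Therefore
\begin{equation}\label{local}
p_\tau(y)=\frac1{(2\pi)^q}\int_{[-\beta,\beta]^q}e^{\Lambda_y(s+iu)}\,du+O(e^{-c\beta^2})\,e^{\Lambda_y(s)}.
\end{equation}

We have $|\nabla\Lambda_y(0)|\le C(\beta+|y|)\le CT$. By \eqref{convex}, the minimizer $s_y$ of $\Lambda_y$ on the real ball $\{|s|\le S/2\}$ satisfies $|s_y|\le CT$. It is thus an interior point, and $-C(\beta^2+|y|^2)\le\Lambda_y(s_y)\le0$. For $u\in[-\beta,\beta]^q$,
\[
\Lambda_y(s_y+iu)=\Lambda_y(s_y)-\tfrac12u\cdot\nabla^2\Lambda(s_y)u+O(\beta^3/R).
\]
Taking $s=s_y$ in \eqref{local}, we obtain for $y\in\mathcal Q_{2T}$
\begin{equation}\label{psize}
ce^{-C(\beta^2+|y|^2)}\le ce^{\Lambda_y(s_y)}\le p_\tau(y)\le Ce^{\Lambda_y(s_y)}\le C.
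\end{equation}

Now let $y\in\mathcal Q_T$. Compare $\hat s_y$ with a lattice point nearest to $s_y$. By \eqref{close}, \eqref{convex} and $\Delta'\le2$, we get $\Lambda_y(\hat s_y)\le\Lambda_y(s_y)+C$. The same bounds show that the integrand in \eqref{phat} differs from $e^{\Lambda_y(\hat s_y+iu)}$ by at most $C\Delta'e^{\Lambda_y(\hat s_y)-c|u|^2}$. Taking $s=\hat s_y$ in \eqref{local} and using \eqref{psize},
\begin{equation}\label{pointwise}
|\hp(y)-p_\tau(y)|\le C\Delta'\,p_\tau(y)\qquad\text{for }y\in\mathcal Q_T.
\end{equation}
In particular $|\hp|\le C$.

It remains to remove the smoothing. By \eqref{G3}, and Chernoff's bound applied to \eqref{G2} with $u=0$,
\begin{equation}\label{tail}
\mu(\mathcal Q_T^c)\le e^{-cn}+2qe^{\beta^2-cT^2}.
\end{equation}
Since $T\ge\beta^2$, this is at most $e^{-cT^2}$ with a smaller $c$.

Let $B$ be convex and put $B'=B\cap\mathcal Q_T$. If $|\xi|\le T$ and exactly one of $f(X)$ and $f(X)+\tau\xi$ lies in $B'$, then $f(X)+\tau\xi$ is within distance $\tau T$ of the boundary of $B'$. This neighbourhood is contained in $\mathcal Q_{2T}$. By convexity of $B'$, its volume is at most $C\tau T^q$. Using \eqref{psize} and \eqref{tail},
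\begin{equation}\label{smooth}
\Big|\mu(B)-\int_{B'}p_\tau(y)\,dy\Big|\le\mu(\mathcal Q_T^c)+(1-Z(0))+\PP(|\xi|>T)+C\tau T^q\le e^{-cT^2}.
\end{equation}
Integrating \eqref{pointwise} over $B'$ and combining it with \eqref{smooth} proves \eqref{mainbound}.

\subsection{Proof of (iii)}
Differentiate \eqref{inv} in $y$ with $s$ fixed, and then take $s=s_y$. This inserts a factor of norm at most $CT+|u|$ in the integrand. The same three regions give $|\nabla p_\tau(y)|\le CTe^{\Lambda_y(s_y)}\le CTp_\tau(y)$. Hence $p_\tau$ varies by a factor $1+O(Th)$ on each cube of the grid.

By \eqref{close}, \eqref{convex}, \eqref{psize} and Cauchy's estimates, the gradient in $u$ of the integrand in \eqref{phat} is at most $CSe^{-c|u|^2}p_\tau(y)$ in norm. The Riemann sum therefore has error at most $CSh\,p_\tau(y)$. So \eqref{pointwise} holds for the histogram with $\Delta'+Sh$ in place of $\Delta'$, and we conclude by \eqref{smooth}.\qed

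\section{Proof of technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:fock}}
By scaling, assume $\rho=1$. Expand $F=\sum_jF_j$ into homogeneous parts, and expand $e^{N\bar\zeta\cdot w}$ in its power series. Both series converge uniformly on the unit ball. By invariance under $\zeta\mapsto e^{it}\zeta$, only the products $F_j(\zeta)(N\bar\zeta\cdot w)^j/j!$ contribute.

Under the probability measure $(N/\pi)^de^{-N|\zeta|^2}d\zeta$ on $\CC^d$, the monomials $\zeta^\alpha$ are orthogonal, and in degree $j$ their squared norm is $\alpha!/N^j$. Hence the integral of the $j$th product over all of $\CC^d$ is $F_j(w)$. This product is homogeneous of degree $2j$ under real dilations. In polar coordinates, restricting the integral to the unit ball therefore multiplies it by $\PP(\Xi_{j+d}\le N)$, where $\Xi_k$ has the Gamma law with shape $k$ and scale $1$.

Markov's inequality gives $\PP(\Xi_k>N)\le e^{-N/2}\E[e^{\Xi_k/2}]=2^ke^{-N/2}$. Cauchy's bound gives $|F_j(w)|\le4^{-j}\sup|F|$. Thus
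\[
|\mathcal RF(w)-F(w)|\le e^{-N/2}\sup|F|\sum_{j\ge0}2^{j+d}4^{-j}=2^{d+1}e^{-N/2}\sup|F|.
\]
This is the claimed bound.\qed

\subsection{Proof of Lemma \ref{lem:laplace}}
Cauchy's estimates give $|\nabla g|\le\varepsilon$ on $\{|w|\le3\}$ and $\|\nabla^2g\|\le\varepsilon$ on $\{|w|\le2\}$. The map $\nabla g/2$ is then a contraction of the closed unit ball of $\CC^{2d}$. Its fixed point $w_0$ is a critical point of $\Phi(w):=w\cdot w-g(w)$, and it satisfies $|w_0|\le\varepsilon/2$ and $|\Phi(w_0)|\le2\varepsilon$. For $0\le t\le1$ put
\[
\mathcal I(t):=\Big(\frac N\pi\Big)^d\int_{w\in\R^{2d},\,|w|\le1}e^{-N\Phi(tw_0+w)}\,dw .
\]
We need a lower bound on $|\mathcal I(0)|$.

The derivative of the integrand in $t$ is $w_0\cdot\nabla_we^{-N\Phi(tw_0+w)}$. By the divergence theorem, $\mathcal I'(t)$ is an integral over the real unit sphere, whose area is $2\pi^d/(d-1)!$. On this sphere $\re\Phi(tw_0+w)\ge1-3\varepsilon$. Since $N^d/d!\le2^de^{N/2}$,
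\[
|\mathcal I(1)-\mathcal I(0)|\le\varepsilon d\,\frac{N^d}{d!}\,e^{-N(1-3\varepsilon)}\le2^de^{-N(1/2-3\varepsilon)}.
\]
For real $w$ with $|w|\le1$, Taylor's formula gives $\big|\Phi(w_0+w)-\Phi(w_0)-|w|^2\big|\le\varepsilon|w|^2$. Comparing with the Gaussian integral over $\R^{2d}$,
\[
\big|e^{N\Phi(w_0)}\mathcal I(1)-1\big|\le\big((1-\varepsilon)^{-d}-1\big)+2^de^{-N/2}\le\frac1{10}.
\]
Therefore $|\mathcal I(0)|\ge\frac9{10}e^{-2\varepsilon N}-2^de^{-N(1/2-3\varepsilon)}\ge\frac12e^{-2\varepsilon N}$, because $N\ge100d$.\qed

\end{document}
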